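# Sharp Description Complexity of Regular Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paes Leme, Sivan, Teng and Worah determined, up to polylogarithmic factors, how many bits specify a Myerson-regular distribution on $[0,1]$ within Lévy distance $\epsilon$. We show that this number is $(C+o(1))\epsilon^{-1/2}$, where $2.8<C<6.9$. The constant $C$ is the product of a universal constant and the value of an explicit variational problem. The same law holds when bounded support is replaced by bounded revenue. For mixtures of $k$ distributions with irregularity $\beta$, we prove the bound $\Theta(\min\{\sqrt{k(2+\beta)/\epsilon},1/\epsilon\})$, uniformly in all three parameters. As applications, learning a regular distribution takes $\Theta(\epsilon^{-5/2}\log(1/\epsilon))$ pricing queries, and approximating an arbitrary distribution takes $\Theta(1/\epsilon)$ regular components.

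## 1 Introduction

Let $F$ be a distribution of nonnegative values, and let $v(q)=F^{-1}(1-q)$ be the price at quantile $q\in(0,1)$. The distribution is *regular* if $qv(q)$ is concave. This condition goes back to Myerson [Mye81] and is the usual hypothesis in auction theory. It covers the log-concave, monotone hazard rate (MHR) and equal-revenue distributions.

**Describing Regular Distributions.** We study how much information such a distribution carries at resolution $\epsilon$. Error is measured by
$$\mathrm{L\acute evy}(F,G)=\inf\{d: F(x-d)-d\le G(x)\le F(x+d)+d\ \text{ for all }x\}.$$

**Definition 1** ([PSTW23a]). The description complexity $B(\mathcal C,\epsilon)$ of a class $\mathcal C$ is the least integer $b$ for which some list of at most $2^b$ distributions comes within Lévy distance $\epsilon$ of every member of $\mathcal C$.

The main theorem of [PSTW23a] places the complexity of regular distributions on $[0,1]$ between $\Omega(\epsilon^{-1/2})$ and $\epsilon^{-1/2}\,\mathrm{polylog}(1/\epsilon)$. We close this gap to a factor $1+o(1)$.

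**Theorem 1.1.** *The regular distributions on $[0,1]$ have description complexity $(C+o(1))\epsilon^{-1/2}$ as $\epsilon\to0$, for a constant $C$ with $2\sqrt2\le C<6.9$.*

**Beyond Regular Distributions.** For $\beta\ge-1$, call $F$ *$\beta$-irregular* if $qv(q)+\beta\int_{1/2}^q v$ is concave [PSTW23a, CR14]. We use the parameter $c=2+\beta$, so $c=1$ means MHR and $c=2$ means regular.

For $\gamma\in\{0,1\}$, let $\mathcal R_{c,\gamma}$ consist of the $(c-2)$-irregular distributions with $v(q)\le q^{-\gamma}$ for all $q$. The case $\gamma=0$ is support in $[0,1]$. The case $\gamma=1$ asks only that the monopoly revenue be at most $1$, and it allows unbounded support. Define
$$J(z)=\int_0^1\sqrt{\frac{z'(q)}{z(q)+q^c}}\,dq,\qquad V_{c,\gamma}=\sup_z J(z).$$
Here $z'$ is the almost-everywhere derivative. The supremum is over *admissible* $z$, meaning nondecreasing $z:(0,1)\to[0,\infty)$ with $\int_q^1z(s)s^{-c}ds\le q^{-\gamma}$ for all $q$.

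**Theorem 1.2.** *There is a universal constant $\kappa\in[\sqrt2,\,2.45)$ such that, for every $c\ge1$ and $\gamma\in\{0,1\}$,*
$$\lim_{\epsilon\to0}\sqrt\epsilon\,B(\mathcal R_{c,\gamma},\epsilon)=\kappa V_{c,\gamma}<\infty .$$
*Moreover, $2c\le V_{c,0}^2\le 4\ln2+2.56c$.*

We characterize $\kappa$ as a limit in Section 2.3. We do not have closed forms for $\kappa$ or $V_{c,\gamma}$, and the code attaining the leading constant is not explicit. The next result comes from an explicit code and lets the class vary with $\epsilon$.

**Theorem 1.3.** *Let $k\ge1$, $c\ge1$, $\gamma\in\{0,1\}$ and $\epsilon\le10^{-4}$. The mixtures of $k$ members of $\mathcal R_{c,\gamma}$ have description complexity*
$$\Theta\Big(\min\Big\{\sqrt{kc/\epsilon},\ 1/\epsilon\Big\}\Big),$$
*with absolute implied constants.*

The earlier upper bound was $\tilde O(k/\sqrt\epsilon)$, for constant $c$ and bounded support [PSTW23a].

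**Application: Pricing Query Complexity.** A pricing query names a price and reveals whether a fresh draw from $F$ is at least that price. Learning a regular distribution on $[0,1]$ was known to take between $\Omega(\epsilon^{-5/2})$ queries [PSTW23b] and $\tilde O(\epsilon^{-5/2})$ queries [PSTW23a]. We improve both bounds and find that exactly one logarithm is needed.

**Theorem 1.4.** *Fix $c\ge1$. For small $\epsilon$ and any $\delta\le1/2$, learning a member of $\mathcal R_{c,0}$ within Lévy distance $\epsilon$ with probability $1-\delta$ has pricing query complexity $\Theta\big(\epsilon^{-5/2}\log\frac1{\epsilon\delta}\big)$.*

**Application: Mixture Distributions.** It was observed in [PSTW23a] that approximating a general distribution can require roughly $\epsilon^{-1/2}$ regular components. The square root of $k$ in Theorem 1.3 gives the correct exponent.

**Corollary 1.5.** *The least $k$ such that every distribution on $[0,1]$ is within Lévy distance $\epsilon$ of a mixture of $k$ regular distributions on $[0,1]$ is $\Theta(1/\epsilon)$.*

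**Why This Constant?** Here is the intuition. After a shear of the plane, Lévy distance becomes uniform distance, and regularity becomes an inequality of the form $y''+g\ge0$. Where this inequality has slack $\sigma$, the curve can be perturbed as freely as a convex function with second derivative $\sigma$. Such perturbations carry $\kappa\sqrt{\sigma/\epsilon}$ bits per unit length, and $J$ is the integral of $\sqrt\sigma$. The main obstacle is that $g$ can blow up at the top of the support, so the tail needs a separate code.

**Related Work.** The closest work is [PSTW23a]. From it we take the division into dyadic quantile levels and the use of length times oscillation to control interpolation error. The independent bumps in Theorem 2.1 follow [PSTW23a, PSTW23b]. Jin, Tang, Wang and Zhang [JTWZ26] recently removed logarithmic factors from the complexity of finding a near-optimal price. That task does not require learning the distribution, and they quote the description bound in its polylogarithmic form.

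Description complexity is metric entropy in the sense of Kolmogorov and Tikhomirov [KT59]. Bronshtein [Bro76] found the order $\epsilon^{-1/2}$ for Lipschitz convex functions on an interval, and Doss and Wellner [DW16] bounded the entropy of $s$-concave densities. Regularity amounts to convexity of $1/(1-F)$ [Ewe13], but that function is neither uniformly bounded nor uniformly Lipschitz.

Several of our tools are classical. The bisection code follows [BS67, CDDD01]. Lemma 2.7 is the greedy covering argument of Stein and Lovász [Ste74, Lov75], and the use of fractional covers for product spaces goes back to [MP71]. Variational integrals of a power of the curvature are familiar from polygonal approximation [MV75] and from counting lattice polygons [Bar95]. The logarithm in Theorem 1.4 is the cost of recovering many noisy bits at once, as in [FRPU94].

## 2 Description Complexity of Regular Distributions

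Throughout, $\log$ has base $2$. The distributional second derivative of $qv+\beta\int_{1/2}^qv$ is $q^{1-c}(q^cv')'$. Hence $F$ is $(c-2)$-irregular exactly when $v$ is locally Lipschitz and
$$z(q):=-q^cv'(q)\quad\text{is nondecreasing} \tag{1}$$
after modification on a null set. When $F$ has a positive density $f$, we have $z=(1-F)^c/f$. If $F\in\mathcal R_{c,\gamma}$, its function $z$ is admissible.

We begin with the lower bound of Theorem 1.3.

**Theorem 2.1.** *Let $K=kc$, $\epsilon\le10^{-4}$ and $n=\lfloor\frac1{16\pi}\min\{\sqrt{K/\epsilon},1/\epsilon\}\rfloor\ge1$. There are $2^n$ mixtures of $k$ members of $\mathcal R_{c,0}$ with pairwise Lévy distance greater than $2\epsilon$.*

*Proof.* For $b\in\{0,1\}^n$, put
$$F_b(x)=x+8\epsilon\, b_i\sin^2(\pi nx)\qquad\text{on the cell }\Big[\frac{i-1}n,\frac in\Big].$$
The density $f$ is Lipschitz, lies in $[\frac12,\frac32]$, and satisfies $|f'|\le16\pi^2\epsilon n^2\le K/16\le Kf^2$.

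Cut $[0,1]$ into $k$ intervals of equal probability. The conditional distribution on each has density $kf$ and survival function $Q\le1$, so
$$\frac{d}{dx}\ln\frac{Q^c}{kf}=-\frac{Kf}{Q}-\frac{f'}f\le0.$$
Each conditional distribution therefore satisfies (1).

If $b_i=1$ and $b'_i=0$, then $F_b(x)=F_{b'}(x)+8\epsilon$ at the midpoint $x$ of cell $i$. Since $F_{b'}(x+d)+d\le F_{b'}(x)+2.5d$, the distance is at least $3.2\epsilon$. ∎

### 2.1 Distributions as curves

Let $G$ be the distribution function of a finite measure on $[0,\infty)$. Complete its graph with vertical segments at the jumps, and let $y_G(t)$ be the height at which it meets the line $x+y=t$. We call $y_G$ the *curve* of $G$. The curves are exactly the bounded nondecreasing $1$-Lipschitz functions that vanish for $t\le0$.

The definition of Lévy distance translates graphs along these lines, so
$$\mathrm{L\acute evy}(G,G')=\|y_G-y_{G'}\|_\infty .$$
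We identify measures with their curves. The definition also gives
$$\mathrm{L\acute evy}\Big(\sum_jG_j,\sum_jG_j'\Big)\le\sum_j\mathrm{L\acute evy}(G_j,G_j'). \tag{2}$$

For a set $\mathcal A$ of functions, let $N(\mathcal A,\epsilon)$ be the least number of sets of uniform diameter at most $2\epsilon$ that cover it, and put $H=\log N$. Taking the closure of $\mathcal A$ does not change $N$.

A tight family of distributions of diameter at most $2\epsilon$ lies within $\epsilon$ of a single distribution: average the upper and lower envelopes of its curves. All our classes are tight, so $B=\lceil H\rceil$.

For the curve $y$ of a distribution, write $q=1-y$ and let $p$ be the right derivative of $y$. Set
$$g(q,p)=\frac{c\,p^2(1-p)}q,\qquad m(t)=p(t)+\int_0^tg(q(s),p(s))\,ds .$$
On an interval where $0<q<1$ and $p$ is locally bounded away from $0$, we have $t=v(q)+1-q$. Differentiating gives
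$$p=\frac{q^c}{z(q)+q^c}. \tag{3}$$

**Lemma 2.2.**

*(a) On such an interval, $Z=q^c(1-p)/p$ is nonincreasing in $t$ if and only if $m$ is nondecreasing.*

*(b) If $F\in\mathcal R_{c,\gamma}$, then $p/q^c$ and $m$ are nondecreasing on $\{q>0\}$, and $\int_{\{q>0\}}\sqrt{m'}\,dt=J(z)$.*

*Proof.* (a) Each of $p$ and $Z$ is a smooth function of $q$ and of the other, decreasing in the other. Also, $q$ is Lipschitz. So under either hypothesis, both $m$ and $-Z$ become nondecreasing on any compact subinterval after adding a large multiple of $t$. In particular, both are differentiable almost everywhere, and their increments are at least the integrals of their derivatives. The chain rule gives $m'=-p^2q^{-c}Z'$ almost everywhere, which proves the equivalence.

(b) On $\{0<q<1\}$, the map $q\mapsto v(q)+1-q$ is locally bi-Lipschitz, and (3) holds with the left-continuous version of $z$. Thus $Z=z(q)$ is nonincreasing in $t$. Hence $p/q^c=1/(z+q^c)$ is nondecreasing, and so is $m$ by (a). Both functions are nonnegative and vanish to the left of this interval, so monotonicity extends to $\{q>0\}$. Finally, $m'=p^2z'(q)/(z+q^c)$ and $dq=-p\,dt$. ∎

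### 2.2 Describing a mixture of regular distributions

For an interval $I$, let $\omega(I)$ be $|I|$ times the essential oscillation of $y'$ on $I$. The curve stays within $\omega(I)$ of its chord on $I$. *Dyadic* intervals are those obtained from $[0,\Lambda]$ by repeated bisection.

**Lemma 2.3.** *Suppose that, on an interval $T\subseteq[0,\Lambda]$, a curve $y$ rises by at most $a$ and $\ln(a/\Lambda+y')$ has total variation at most $M$. For every $s>0$, the number of dyadic $I\subseteq T$ with $s<\omega(I)\le2s$ is at most*
$$\min\{M,\Lambda/s\}+2\sqrt{aM/s}.$$

*Proof.* Bisection at least halves $\omega$, so these intervals have disjoint interiors. Let $\mu_I=\int_I(a/\Lambda+y')$, and let $\nu_I$ be the oscillation of $\ln(a/\Lambda+y')$ on $I$. Then $\sum\mu_I\le2a$ and $\sum\nu_I\le M$.

Since $|I|\ge\omega(I)>s$, at most $\min\{M,\Lambda/s\}$ of the intervals have $\nu_I>1$. The others satisfy $s<\omega(I)\le\mu_I(e^{\nu_I}-1)\le2\mu_I\nu_I$. By Cauchy–Schwarz, $\sum\sqrt{2\mu_I\nu_I}\le2\sqrt{aM}$, which bounds their number. ∎

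We write integers in a prefix-free code that spends $O(\log(2+|d|))$ bits on $d$.

**Lemma 2.4.**

*(a) Consider the curves with $y(\Lambda)=y(\infty)=a$ that satisfy Lemma 2.3 on $[0,\Lambda]$, where $M\ge1$. They can be assigned strings of length*
$$O\Big(\sqrt{aM/\epsilon}+M\log^2\big(2+\tfrac{\Lambda}{M\epsilon}\big)\Big)$$
*so that curves with the same string are within $4\epsilon$ of each other.*

*(b) Let $n\ge1$ be an integer. Consider the measures $\rho$ on $[0,\infty)$ of a given mass at most $n\epsilon$ that satisfy $\rho[x,\infty)\le1/x$ for all $x>0$. They can be assigned strings of length $O\big(n\log(2+\frac1{n\epsilon})\big)$ so that measures with the same string are within $\epsilon$ of each other.*

*Proof.* (a) Starting from $[0,\Lambda]$, bisect each interval with $\omega(I)>\epsilon$. Record the resulting tree, at $O(1)$ bits per node. Put $\hat y=\lfloor y/\epsilon\rfloor$. For each bisected interval $I=[t_1,t_2]$, record the integer
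$$2\hat y\big(\tfrac{t_1+t_2}2\big)-\hat y(t_1)-\hat y(t_2).$$
Its absolute value is at most $2\omega(I)/\epsilon+2$. These integers determine $\hat y$ at all endpoints, and linear interpolation then recovers $y$ within $2\epsilon$.

An interval with $2^i\epsilon<\omega(I)\le2^{i+1}\epsilon$ costs $O(i+1)$ bits. Summing the counts of Lemma 2.3 over $i\ge0$ gives the stated length.

(b) For $1\le i\le n$, let $x_i$ be the largest multiple of $\epsilon$ with $\rho[x_i,\infty)\ge i\epsilon$. Set $x_i=0$ if $i\epsilon$ exceeds the mass, and set $x_{n+1}=0$. If $\rho$ and $\rho'$ have the same sequence, then $\rho'[x-\epsilon,\infty)\ge\rho[x,\infty)-\epsilon$ for all $x$, and symmetrically. So they are within distance $\epsilon$.

Record the gaps $d_i=(x_i-x_{i+1})/\epsilon$. Since $x_i\le1/(i\epsilon)$, we have $\sum i^2d_i=\sum(2i-1)x_i/\epsilon\le2n/\epsilon^2$. By concavity,
$$\sum_i\log(1+d_i)\le\sum_i2\log\frac ni+\sum_i\log\Big(1+\frac{i^2d_i}{n^2}\Big)\le O(n)+n\log\Big(1+\frac2{n^2\epsilon^2}\Big).\qquad∎$$

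Let $F=\sum_{i=1}^kw_iF_i$ with $F_i\in\mathcal R_{c,1}$. For $j\ge1$, let $F_i^{(j)}$ be the image under $v_i$ of Lebesgue measure on $(2^{-j},2^{1-j})$. *Level $j$* of the mixture is $F^{(j)}=\sum_iw_iF_i^{(j)}$. It has mass $2^{-j}$ and support in $[0,2^j]$. The *$r$-tail* is $\sum_{j>r}F^{(j)}$, so the $0$-tail is $F$.

We encode each level as a whole, without describing its components. This is what saves a factor $\sqrt k$.

**Theorem 2.5.** *Let $K=kc\le1/(2\epsilon)$ and $L=\lceil\log\frac1{K\epsilon}\rceil$. For every integer $r\ge0$, the set $\mathcal T_r$ of all such $r$-tails satisfies*
$$H(\mathcal T_r,\epsilon)=O\big(2^{-r/4}\sqrt{K/\epsilon}+KL^4\big).$$

*Proof.* Replacing $v_i$ by $(1-\eta)v_i+\eta(1-q)$ preserves membership in $\mathcal R_{c,1}$ and makes $z_i\ge\eta q^c$. As $\eta\to0$, the new tails converge to the old ones. We may therefore assume that every component has a density.

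**Step 1: the variation of one level.** Fix $j$ and set $a=2^{-j}$ and $\Lambda=2^{j+1}$. Let $h_i$ be the density of $w_iF_i^{(j)}$, and let $h=\sum_i h_i$. The curve of $F^{(j)}$ has slope $h/(1+h)$. So we must bound the variation of $\psi(h(x))$, where
$$\psi(u)=\ln\Big(2^{-2j-1}+\frac u{1+u}\Big).$$
The function $\psi$ is increasing and concave, satisfies $u\psi'(u)\le1$, and has range of length at most $(2j+2)\ln2$.

On its support, $h_i(v_i(q))=w_iq^c/z_i(q)$. As $x$ increases, $1/z_i$ does not decrease and $q$ falls by a factor $2$. Hence the total decrease of $\ln h_i$ on the support is at most $c\ln2$, and the same holds for $\psi(h_i)$. Including the final drop to $h_i=0$, the total decrease of $\psi(h_i)$ is at most $(c+2j+2)\ln2$.

Changing one summand at a time and using concavity of $\psi$ gives
$$\psi(h(x))-\psi(h(x'))\le\sum_i\big(\psi(h_i(x))-\psi(h_i(x'))\big)_+ .$$
So the total decrease of $\psi(h)$ is at most $k(c+2j+2)\ln2$. Its total increase is the same, because $h$ vanishes outside a bounded set. Its total variation is thus at most $M=7Kj$.

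**Step 2: levels up to $L$.** For $r<j\le L$, apply Lemma 2.4(a) with accuracy $\epsilon_j=\epsilon/(8j^2)$. Level $j$ costs
$$O\big(j^{3/2}2^{-j/2}\sqrt{K/\epsilon}+KL^3\big)$$
bits. These costs sum to the claimed bound, and $\sum_j4\epsilon_j<\epsilon$.

**Step 3: the remaining levels.** Together, the levels $j>\max\{r,L\}$ have a known mass of at most $K\epsilon$. Their mass on $[x,\infty)$ is at most $1/x$, since $v_i(q)\le1/q$. Lemma 2.4(b) with $n=\lceil K\rceil$ encodes their sum in $O(KL)$ bits.

By (2), two tails with the same strings are within $2\epsilon$ of each other. ∎

*Proof of Theorem 1.3.* Since $\mathcal R_{c,0}\subseteq\mathcal R_{c,1}$, Theorem 2.1 gives the lower bound for both values of $\gamma$, and it suffices to prove the upper bound for $\gamma=1$. If $K\epsilon\le1/2$, use Theorem 2.5 with $r=0$, noting that $KL^4=O(K2^{L/2})=O(\sqrt{K/\epsilon})$. Otherwise, use Lemma 2.4(b) with $n=\lceil1/\epsilon\rceil$. ∎

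### 2.3 Describing a convex function

This subsection defines $\kappa$ and collects the facts about convex functions that we need. Let $\mathsf{Cvx}$ be the set of continuous convex functions $u$ on $[0,1]$ with $u(0)=0$ and slopes in $[0,1]$.

**Lemma 2.6.** *As $\epsilon\to0$,*
$$\sqrt2-o(1)\le\sqrt\epsilon\,H(\mathsf{Cvx},\epsilon)\le\frac{\log11}{\sqrt2}+o(1).$$

*Proof.* For the lower bound, take the functions whose slope is constant on each $[\frac{i-1}n,\frac in]$ and lies in $\{0,\frac1n,\dots,1\}$. There are $\binom{2n}n$ of them, at pairwise distance at least $n^{-2}$. Choose the largest $n$ with $n^{-2}>2\epsilon$.

For the upper bound, extend $u$ to $\mathbb R$ with slope $0$ on the left and slope $1$ on the right. Form its Moreau envelope [Mor65],
$$\tilde u(s)=\min_t\{u(t)+(s-t)^2/2\}.$$
The derivative $\tilde u'$ is nondecreasing and $1$-Lipschitz. Also, $\tilde u=0$ for $s\le0$ and $\tilde u'=1$ for $s\ge2$.

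The Legendre transforms satisfy $\tilde u^*(\xi)=u^*(\xi)+\xi^2/2$. Hence $u_1\le u_2+d$ if and only if $\tilde u_1\le\tilde u_2+d$, so the map $u\mapsto\tilde u$ preserves uniform distance. It therefore suffices to approximate $\phi=\tilde u-s^2/4$ on $[0,2]$. Note that $|\phi''|\le1/2$.

Put $h=\sqrt{8\epsilon}$. Round $\phi(ih)$ to the nearest multiple of $\epsilon$, with ties rounded up, and interpolate linearly. The error is at most $h^2/16+\epsilon/2=\epsilon$. The values at $-h$ and $0$ are known. Each second difference of the rounded values has absolute value less than $h^2/2+2\epsilon=6\epsilon$, so it takes one of $11$ values. This gives at most $11^{\lceil2/h\rceil}$ approximants. ∎

Covering numbers need not multiply when independent pieces are concatenated, so we use a fractional version. Define
$$S(\mathcal A,\epsilon)=\sup_\pi\min_D\log\frac1{\pi(D)},$$
where $\pi$ ranges over finitely supported probability measures on $\mathcal A$, and $D$ ranges over sets of diameter at most $2\epsilon$. Then $S\le H$, and $S$ is monotone in $\mathcal A$.

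For a Cartesian product with the maximum metric, $S$ is at least the sum of its values on the factors. To see this, take product measures and note that $D$ lies in the product of its projections.

**Lemma 2.7.** $N(\mathcal A,\epsilon+2\eta)\le1+2^{S(\mathcal A,\epsilon)}\ln N(\mathcal A,\eta)$.

*Proof.* Choose a set $X\subseteq\mathcal A$ of at most $N(\mathcal A,\eta)$ points that comes within $2\eta$ of every member of $\mathcal A$. By the definition of $S$, applied to a uniform measure, some set of diameter at most $2\epsilon$ contains at least a $2^{-S}$ fraction of any given nonempty subset of $X$. Greedy removal therefore exhausts $X$ within $\lfloor2^S\ln|X|\rfloor+1$ rounds. Enlarge each removed set by $2\eta$. ∎

Let $\mathcal W_T$ be the set of functions $w:\mathbb R\to\mathbb R$ that vanish outside $(0,T)$ and for which $w+t^2/2$ is convex. They satisfy $|w'|\le T$ and $|w|\le T^2$, and $w''\ge-\mathbf 1_{[0,T]}$ in the sense of distributions.

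Placing members of $\mathcal W_{T_1}$ and $\mathcal W_{T_2}$ side by side gives a member of $\mathcal W_{T_1+T_2}$. So $s(T)=S(\mathcal W_T,1)$ is nonnegative and superadditive. By Fekete's lemma we may define
$$\kappa=\lim_{T\to\infty}\frac{s(T)}T=\sup_{T>0}\frac{s(T)}T .$$
The scaling $w\mapsto\lambda^2w(\cdot/\lambda)$ shows that
$$S(\sigma\mathcal W_h,\epsilon)=s\big(h\sqrt{\sigma/\epsilon}\big)\qquad(\sigma,h>0). \tag{4}$$

**Lemma 2.8.** *We have $\sqrt\epsilon\,H(\mathsf{Cvx},\epsilon)\to\kappa$. In particular, $\sqrt2\le\kappa\le(\log11)/\sqrt2<2.45$.*

*Proof.* The map $w\mapsto w+t^2/2$ embeds $\mathcal W_1$ isometrically in $\mathsf{Cvx}$. So $s(\epsilon^{-1/2})\le H(\mathsf{Cvx},\epsilon)$. This gives one inequality, and with Lemma 2.6 it shows that $\kappa<\infty$.

For the other inequality, let $\mathsf{Cvx}_\theta=\{u\in\mathsf{Cvx}:u(1)=\theta\}$. Given $u_1,u_2\in\mathsf{Cvx}_\theta$, put
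$$w(t)=u_1(t)-\tfrac{t^2}2\ \text{ on }[0,1],\qquad w(t)=u_2(2-t)-\tfrac{(2-t)^2}2\ \text{ on }[1,2].$$
The function $w+t^2/2$ is continuous. Its slope increases within $[0,1]$ on the first half and within $[1,2]$ on the second. Hence $w\in\mathcal W_2$, and
$$2S(\mathsf{Cvx}_\theta,\epsilon)\le s(2/\sqrt\epsilon)\le2\kappa/\sqrt\epsilon .$$

Any $u\in\mathsf{Cvx}$ can be scaled down so that $u(1)$ becomes a multiple of $\eta$, and this moves $u$ by at most $\eta$. Lemma 2.7 now gives
$$N(\mathsf{Cvx},\epsilon+3\eta)\le(1+1/\eta)\big(1+2^{\kappa/\sqrt\epsilon}\ln N(\mathsf{Cvx},\eta)\big).$$
Take $\eta=\epsilon^2$ and bound $\ln N(\mathsf{Cvx},\eta)$ by Lemma 2.6. ∎

Let $\mathcal A$ be a uniformly bounded family of convex functions on an interval of length $h$, with slopes in a fixed interval of length $\lambda$. Recording the initial value to accuracy $\epsilon^2$ and rescaling gives
$$\limsup_{\epsilon\to0}\sqrt\epsilon\,H(\mathcal A,\epsilon)\le\kappa\sqrt{h\lambda}. \tag{5}$$

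### 2.4 Perturbing a smooth regular distribution

Call $z$ *tame* if both of the following hold:

- $z(q)=\int_0^q\zeta$, where $\zeta$ is positive and continuous on some $[a,1-a]\subset(0,1)$ and zero elsewhere.
- For some $\lambda<1$, we have $\int_q^1z(s)s^{-c}ds\le\lambda q^{-\gamma}$ for all $q$.

**Lemma 2.9.** *$V_{c,\gamma}$ is the supremum of $J$ over tame functions.*

*Proof.* Let $z$ be admissible, and put $\bar z(q)=\lambda\int_0^qz'\mathbf 1_{[a,1-a]}$. Then $\bar z\le\lambda z$, so
$$J(\bar z)\ge\sqrt\lambda\int_a^{1-a}\sqrt{\frac{z'}{z+q^c}}\,dq .$$
The right side tends to $J(z)$ as $a\to0$ and $\lambda\to1$.

Now approximate $\bar z'$ in $L^1[a,1-a]$ by positive continuous functions $\zeta$. Then $\sqrt\zeta\to\sqrt{\bar z'}$ in $L^2$. The primitives converge uniformly and vanish on $(0,a]$. So $J$ converges, and the constraint integrals converge uniformly in $q$. ∎

**Theorem 2.10.** $\liminf_{\epsilon\to0}\sqrt\epsilon\,H(\mathcal R_{c,\gamma},\epsilon)\ge\kappa V_{c,\gamma}$.

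*Proof.* Fix a tame $z$, and let $y_0$ be the curve of the distribution with $v_0(q)=\int_q^1z(s)s^{-c}ds$. On $U=\{t:a<q_0(t)<1-a\}$, this curve is $C^2$ with $0<p_0<1$. There the slack
$$\sigma=m_0'=y_0''+g(q_0,p_0)$$
is positive and continuous. By Lemma 2.2, $\int_U\sqrt\sigma=J(z)$.

Fix a compact interval $W\subset U$ and $\eta\in(0,1)$. Divide $W$ into intervals $I$ of length $h$, and put $\sigma_I=(1-\eta)\min_I\sigma$. Consider all functions
$$y=y_0+\sum_I\sigma_Iw_I,$$
where $w_I$ is a member of $\mathcal W_h$ translated to $I$. We claim that, for small $h$, all of them are curves of members of $\mathcal R_{c,\gamma}$.

The perturbation is uniformly $O(h^2)$ in value and $O(h)$ in slope. So on $W$, the pair $(q,p)$ stays in a compact subset of $(0,1)^2$, and $g(q,p)$ changes by at most $\eta\min_W\sigma$. Thus $y$ is a curve. In the sense of distributions on $U$,
$$y''+g(q,p)\ge\sigma-\sum_I\sigma_I\mathbf 1_I-\eta\big(\min_W\sigma\big)\mathbf 1_W\ge0 .$$
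By Lemma 2.2(a), the function (1) of the new distribution is nondecreasing on $(a,1-a)$. It agrees with $z$ outside a compact subinterval of $(a,1-a)$, so it is nondecreasing on $(0,1)$. Finally, $v$ differs from $v_0$ by $O(h^2)$, which the margin $\lambda<1$ absorbs. This proves the claim.

The functions $w_I$ are chosen independently and have disjoint supports up to endpoints. By (4),
$$H(\mathcal R_{c,\gamma},\epsilon)\ge\sum_Is\big(h\sqrt{\sigma_I/\epsilon}\big)=\frac{\kappa+o(1)}{\sqrt\epsilon}\sum_Ih\sqrt{\sigma_I}.$$
After $\epsilon\to0$, let $h\to0$, $\eta\to0$ and $W\uparrow U$, in this order. Then apply Lemma 2.9. ∎

The same smooth functions let us estimate the variational problem.

**Lemma 2.11.** $2c\le V_{c,0}^2\le4\ln2+2.56c$.

*Proof.* The uniform distribution has $z=q^c$ and $J(z)=\sqrt{2c}$.

For the upper bound, let $z$ be tame. Regard $p=q^c/(z+q^c)$ as a function of $\rho=\sqrt q$, with derivative $\dot p$. It is Lipschitz and equals $1$ near $\rho=0$. Substitution and Cauchy–Schwarz give
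$$J(z)^2=\Big(\int_0^1\sqrt{\tfrac2p\big(2cp(1-p)-\rho\dot p\big)}\,d\rho\Big)^2\le\int_0^1\frac{2(\rho+p)}p\,d\rho\cdot\int_0^1\frac{2cp(1-p)-\rho\dot p}{\rho+p}\,d\rho .$$
The first factor equals $3+\int_0^1zq^{-c}dq$, which is at most $4$.

For the second factor, put $x=\rho+p$. Then
$$\frac{p(1-p)}{\rho+p}=1+2\rho-x-\frac{\rho(1+\rho)}x\le1+2\rho-2\sqrt{\rho(1+\rho)}.$$
The right side integrates to $2-\frac{3\sqrt2}2+\frac14\ln(3+2\sqrt2)<0.32$.

Next, $\Phi(\rho,p)=\rho\ln\frac{\rho+1}{\rho+p}$ satisfies $\partial_p\Phi=-\frac\rho{\rho+p}$. Using $\ln u\ge1-1/u$, we also get
$$\partial_\rho\Phi\ge\frac{1-p}{\rho+1}\Big(1-\frac\rho{\rho+p}\Big)\ge0.$$
Hence $\int_0^1\frac{-\rho\dot p}{\rho+p}\,d\rho\le\Phi(1,p(1))\le\ln2$. The second factor is therefore at most $\ln2+0.64c$. ∎

### 2.5 Describing a general regular distribution

We now prove the matching upper bound, with no smoothness assumption.

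**Theorem 2.12.** $\limsup_{\epsilon\to0}\sqrt\epsilon\,H(\mathcal R_{c,\gamma},\epsilon)\le\kappa V_{c,\gamma}$.

*Proof.*

**Step 0: localization.** The class $\mathcal R_{c,\gamma}$ is tight. It is also closed: under weak convergence, the functions $v$ converge almost everywhere and are locally uniformly bounded, so the conditions $(q^cv')'\le0$ and $v\le q^{-\gamma}$ pass to the limit. The class is therefore compact.

Fix $\eta>0$. It suffices to give each curve $y_0$ of the class a relative neighborhood $\mathcal U$ with
$$\limsup_{\epsilon\to0}\sqrt\epsilon\,H(\mathcal U,\epsilon)\le\kappa V_{c,\gamma}+2\eta. \tag{6}$$
Indeed, finitely many such neighborhoods cover the class, and naming one of them costs a number of bits independent of $\epsilon$.

**Step 1: the tail.** By Theorem 2.5 with $k=1$, choose $r\ge1$ with $\limsup\sqrt\epsilon\,H(\mathcal T_r,\epsilon)\le\eta$. Put $a=2^{-r}$, and choose $t_*$ with $q_0(t_*)=a/2$.

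We consider only curves of the class within $a/8$ of $y_0$. For $t\ge t_*$ they satisfy $y(t)\ge1-a$. Hence
$$y(t)=1-a+y_{\rm tail}(t-1+a),$$
where $y_{\rm tail}$ is the curve of the $r$-tail $(F-1+a)_+$. Their restrictions to $[t_*,\infty)$ thus cost at most $(\eta+o(1))/\sqrt\epsilon$ bits.

**Step 2: reduction to convex pieces.** From here on, implied constants may depend on $a$, $c$ and $y_0$. On $(-\infty,t_*+a/8]$, all our curves have $q\ge a/4$. In this range $g$ is bounded and Lipschitz in $(q,p)$. By Lemma 2.2(b), adding one fixed quadratic makes all these curves convex there.

Let $h<a/8$. Cover $[0,t_*]$ by consecutive intervals of length $h$, each meeting $[0,t_*]$. Shift the grid so that $y_0$ is differentiable at every endpoint.

When convex functions converge uniformly, their right derivatives converge wherever the limit is differentiable. So $y_0$ has a neighborhood $\mathcal U$ on which $\|y-y_0\|_\infty\le h^2$, and $|p-p_0|\le h^2$ at every endpoint.

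Let $I=[t_1,t_2]$ be a grid interval, and put $\mu_I=m_0(t_2)-m_0(t_1)\ge0$. On $I$, the slopes of all curves in $\mathcal U$ lie in $[p_0(t_1)-O(h),\,p_0(t_2)+O(h)]$, an interval of length $O(\mu_I+h)$. Their values lie in an interval of length $O(h)$. Consequently, for a suitable constant $A$ and all $y\in\mathcal U$,
$$g(q,p)\le G_I:=\frac1h\int_Ig(q_0,p_0)\,dt+A(\mu_I+h)\qquad\text{on }I.$$
By Lemma 2.2(b), $y+G_It^2/2$ is convex on $I$. Its slopes lie in a fixed interval of length
$$p_0(t_2)-p_0(t_1)+G_Ih+2h^2=(1+Ah)\mu_I+O(h^2).$$

**Step 3: summing the pieces.** Apply (5) on each of the $O(1/h)$ intervals, and add the cost of the tail. This gives
$$\limsup_{\epsilon\to0}\sqrt\epsilon\,H(\mathcal U,\epsilon)\le\eta+\kappa\sqrt{1+Ah}\sum_I\sqrt{h\mu_I}+O(\sqrt h).$$
The sum is the integral of the step function equal to $\sqrt{\mu_I/h}$ on $I$. As $h\to0$, these step functions converge almost everywhere to $\sqrt{m_0'}\,\mathbf 1_{[0,t_*]}$. They are bounded in $L^2$, since $\sum_I\mu_I\le m_0(t_*+a/8)$, so they are uniformly integrable.

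The sum therefore tends to $\int_0^{t_*}\sqrt{m_0'}$, which is at most $V_{c,\gamma}$ by Lemma 2.2(b). A small enough $h$ gives (6). ∎

**Putting the pieces together.** Theorems 2.10 and 2.12 give the limit in Theorem 1.2, and Theorem 1.3 shows that it is finite. The numerical bounds are Lemmas 2.8 and 2.11. For $c=2$ they give $2\le V_{2,0}<2.81$. Thus $C=\kappa V_{2,0}$ satisfies $2\sqrt2\le C<2.45\cdot2.81<6.9$, which proves Theorem 1.1.

## 3 Pricing Query Complexity of Learning a Regular Distribution

This section proves Theorem 1.4. Implied constants may depend on $c$. The curve of $F\in\mathcal R_{c,0}$ rises from $y(0)=0$ to $y(2)=1$. The algorithm evaluates this curve directly and never estimates a density.

### 3.1 Upper bound

**Lemma 3.1.** *Let $t\in[0,2]$ and $\delta'\le1/2$. With $O(\epsilon^{-2}\log(1/\delta'))$ pricing queries, one can estimate $y(t)$ within $\epsilon$, with failure probability $O(\delta'\log(1/\epsilon))$.*

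*Proof.* We locate $x^*=t-y(t)\in[0,1]$. The function $\phi(x)=x+F(x-)-t$ satisfies $\phi(x)\ge x-x^*$ for $x>x^*$, and $\phi(x)\le x-x^*$ for $x\le x^*$.

Suppose $x^*$ lies in a known interval of length $\ell$ with midpoint $x$. By Hoeffding's inequality, $O(\ell^{-2}\log(1/\delta'))$ queries estimate $\phi(x)$ within $\ell/4$, with failure probability $\delta'$. A nonnegative estimate implies $x^*\le x+\ell/4$, and a negative one implies $x^*\ge x-\ell/4$.

Either way, the interval shrinks by a factor $3/4$. Repeat until $\ell\le\epsilon$. The costs form a geometric series. ∎

**Theorem 3.2.** *Suppose $y$ can be evaluated with error at most $\epsilon$. Then $O(\epsilon^{-1/2})$ adaptive evaluations determine $F\in\mathcal R_{c,0}$ within Lévy distance $O(\epsilon)$.*

*Proof.* For $I=[t_1,t_2]$, write
$$q_i=q(t_i),\qquad\Delta=q_1-q_2,\qquad d=\frac{y(t_1)+y(t_2)}2-y\Big(\frac{t_1+t_2}2\Big).$$
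Hats denote the estimates obtained from these three evaluations. Start with $[0,2]$, and stop at $I$ if

- (i) $\hat\Delta\le4\epsilon$, or
- (ii) $|\hat d|\le3\epsilon$ and $\hat\Delta^2\le\epsilon\hat q_1$.

Otherwise, bisect $I$ and recurse. When (i) fails, we have $q_1\ge\Delta>2\epsilon$, so $\hat\Delta$ and $\hat q_1$ are within a factor $2$ of the true values.

**Step 1: accuracy.** Under (i), $y$ is within $6\epsilon$ of its chord on $I$.

If only (ii) holds, then $|d|\le5\epsilon$ and $\Delta^2\le8\epsilon q_1$. Define $u$ on $I$ by $u'=p\,(q_2/q)^c$, taking $u'=0$ if $q_2=0$. By Lemma 2.2(b), $u$ is convex. The function $y-u$ is nondecreasing and rises by at most
$$\Delta\big(1-(q_2/q_1)^c\big)\le c\Delta^2/q_1\le8c\epsilon .$$
So $u$ is within $O(\epsilon)$ of its chord at the midpoint. A convex function deviates from its chord by at most twice its midpoint deviation. Hence $u$, and therefore $y$, is within $O(\epsilon)$ of its chord throughout $I$.

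The linear interpolant of the endpoint estimates is thus within a known bound $O(\epsilon)$ of $y$. Output any distribution on $[0,1]$ whose curve is within that bound of the interpolant.

**Step 2: the number of bisections.** A bisected interval has $|I|\ge\Delta>2\epsilon$, and it satisfies $|d|>\epsilon$ or $\Delta^2>\epsilon q_1/8$. Put $L=\lceil\log(1/\epsilon)\rceil$, and for $1\le j\le L$ let
$$T_j=\{t\in[0,2]:2^{-j}\le q(t)\le2^{1-j}\}.$$
A bisected interval lying in no $T_j$ contains in its interior one of the $L$ points where $q=2^{-j}$. There are $O(L)$ possible lengths, so there are $O(L^2)$ such intervals.

On $T_j$, monotonicity of $p/q^c$ shows that $\ln(2^{-j-1}+p)$ has total decrease at most $c\ln2$. Its range has length $O(j)$, so its variation is $O(j)$. Since $|d|\le\omega(I)$, Lemma 2.3 with $a=2^{-j}$ and $\Lambda=2$ shows that $O(jL+\sqrt{j2^{-j}/\epsilon})$ dyadic intervals in $T_j$ have $|d|>\epsilon$.

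The other bisected intervals in $T_j$ have $|I|\ge\Delta>\theta_j:=\sqrt{2^{-j}\epsilon/8}$. At most $\min\{2/\ell,\,2^{-j}/\theta_j\}$ of them have any given length $\ell$. Summing over dyadic $\ell>\theta_j$ gives $O(j2^{-j}/\theta_j)=O(j2^{-j/2}\epsilon^{-1/2})$.

Summing over $j$, the total is $O(\epsilon^{-1/2}+L^3)=O(\epsilon^{-1/2})$. ∎

Run this algorithm using Lemma 3.1, with $\delta'$ a small constant times $\delta\epsilon$, and abort if it exceeds its evaluation budget. A union bound and a constant rescaling of $\epsilon$ give the upper bound in Theorem 1.4.

### 3.2 Lower bound

Take the distributions $F_b$ of Theorem 2.1 with $k=1$. Vary only the bits whose cells lie in $[\frac14,\frac34]$, and set the others to zero. There are $n'=\Theta(\epsilon^{-1/2})$ free bits. A learner with accuracy $\epsilon$ yields a guess $\hat b$ that equals $b$ with probability at least $1-\delta$.

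Suppose the learner makes at most $T$ queries. Let $P_b$ be the law of its transcript and output under $F_b$. Let $T_i$ count its queries in the interior of cell $i$, and let $b^i$ be $b$ with bit $i$ flipped.

The sale probabilities under $F_b$ and $F_{b^i}$ differ only in that cell. There they lie in $[\frac15,\frac45]$ and differ by at most $8\epsilon$. The chain rule for divergence gives
$$\mathrm{KL}(P_b\|P_{b^i})=O(\epsilon^2)\,\mathbb E_bT_i.$$
Averaged over uniform $b$ and $i$, this is $O(\epsilon^2T/n')$.

Let $\alpha$ and $\alpha'$ be the corresponding averages of $P_b(\hat b=b)$ and $P_{b^i}(\hat b=b)$. Then $\alpha\ge1/2$. Also $\alpha'\le\delta/n'$, because under any fixed truth the $n'$ single-bit mistakes are disjoint failure events.

By data processing and joint convexity, the average divergence is at least
$$\alpha\ln\frac\alpha{\alpha'}+(1-\alpha)\ln\frac{1-\alpha}{1-\alpha'}\ge\frac12\ln\frac{n'}\delta-\ln2 .$$
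Hence $T=\Omega\big(n'\epsilon^{-2}\log(n'/\delta)\big)$, which completes the proof of Theorem 1.4. ∎

## 4 Mixture Distributions

It remains to count the regular components needed to approximate an arbitrary distribution.

*Proof of Corollary 1.5.* Point masses are regular. Rounding values down to multiples of $\epsilon$ therefore shows that $O(1/\epsilon)$ components suffice.

Conversely, let $\mathcal D$ be the class of all distributions on $[0,1]$. Suppose each member of $\mathcal D$ is within $\epsilon$ of a mixture of $k$ members of $\mathcal R_{2,0}$. The triangle inequality and Theorem 1.3 give $B(\mathcal D,2\epsilon)=O(\sqrt{k/\epsilon})$. Theorem 2.1, applied with accuracy $2\epsilon$ and $K\ge1/\epsilon$, gives $B(\mathcal D,2\epsilon)=\Omega(1/\epsilon)$. Hence $k=\Omega(1/\epsilon)$. ∎
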